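# In-processing versus post-processing: when the Gaussian mechanism is optimal for private optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds $m$ private real edge weights and must release a point of nearly minimal weight in a public compact set $K$, such as a spanning tree or a clustering. It can sanitize the weights and then optimize (post-processing), or randomize the optimization itself (in-processing). We compare the two under $\rho$-zero-concentrated differential privacy, for $\rho$ below a universal constant.

First, if neighboring weights are close in Euclidean norm, the optimal error is $\Theta(\omega(K)/\sqrt\rho)$ for **every** $K$, where $\omega$ is the Gaussian width. Adding Gaussian noise and calling an exact solver attains this error.

Second, for an arbitrary norm, the largest advantage of in-processing over Gaussian post-processing is the Banach–Mazur distance from that norm to the Euclidean one, up to a factor $O(\log m)$. Up to the same factor, we find the optimal excess risk of convex empirical risk minimization for every symmetric domain and every norm, in the limit of large datasets.

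Finally, we settle correlation clustering of co-occurrence graphs. On every topology the optimal error is $\Theta\big((\sum_v\deg(v)^{2/3})^{3/2}/\sqrt\rho\big)$, and post-processing attains it.

## Introduction

Sealfon [Sea16] introduced differential privacy for graphs with a public topology and private weights. He released a spanning tree by perturbing all the weights and solving the noisy instance. Pinot [Pin18] considered weights that count co-occurrences in a dataset, so that one individual may affect every edge. His algorithm PAMST selects the edges privately one at a time, and he used it for node clustering. He also argued for a general principle: a solution contains less information than the whole graph, so producing it directly should cost less accuracy. This work asks when that principle is true.

Earlier answers concern particular problems. For spanning trees, Hladík and Tětek [HT25] found the error of pure privacy on every topology up to a logarithmic factor, and proposed other problems and approximate privacy as next steps. Pagh, Retschmeier, Wu and Zhang [PRWZ25] and Imola, Pagh and Retschmeier [IPR26] obtained tight or nearly tight worst-case bounds for trees and matchings.

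For *estimating* a vector, correlated Gaussian noise is known to be nearly optimal in several senses [NTZ13, ENU20, NT24], and the width of the sensitivity polytope gives lower bounds [KN17, BBNS19]. These results do not transfer to optimization, since PAMST finds a good tree without estimating the weights. In convex optimization the optimal rate is known for the Euclidean ball [BST14]. Talwar, Thakurta and Zhang [TTZ14] gave upper bounds in terms of the width of the domain.

Our lower bounds hold for each feasible set separately. As in fingerprinting and score attacks [BUV14, DSSUV15, CWZ21], we draw the input at random and bound its correlation with the output. Our additional observation is that concentrated privacy makes the whole posterior mean of a Gaussian input subgaussian, with a small parameter. Comparison theorems from convex geometry then handle all feasible sets at once.

Chapter 1 sets the framework. Chapter 2 proves the main theorem, for Euclidean neighboring. Chapter 3 treats arbitrary norms and convex losses. Chapter 4 returns to spanning trees and node clustering.

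## Chapter 1. Private optimization on weighted graphs

Throughout, $g$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $B_2,B_\infty$ are the usual unit balls. The letters $c,C,\rho_0$ denote positive universal constants. For a compact set $K\subset\mathbb R^m$ we write
$$h_K(y)=\max_{x\in K}\langle y,x\rangle,\qquad \omega(K)=\mathbb E\,h_K(g).$$

### 1.1 Framework

**Definition 1.1 (Neighboring).** Let $B\subset\mathbb R^m$ be a symmetric convex body. Two weight vectors are $B$-neighboring if their difference lies in $B$.

Sealfon's model uses the $\ell_1$ ball. Pinot's uses $B_\infty$, up to scale.

**Definition 1.2 (Concentrated privacy [BS16]).** A mechanism $\mathcal A$ on $\mathbb R^m$ is $\rho$-zCDP for $B$ if $D_\lambda(\mathcal A(w)\|\mathcal A(w'))\le\lambda\rho$ for all neighboring $w,w'$ and all $\lambda>1$. Here $D_\lambda$ is the Rényi divergence.

We use three facts from [BS16]. The parameters $\rho$ add under adaptive composition. A mechanism that is $\rho$-zCDP for $B$ is $4\rho$-zCDP for $2B$. An $\epsilon$-differentially private mechanism is $\epsilon^2/2$-zCDP.

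**Definition 1.3 (Approximation error).** Let $\mathrm{opt}(w)=\min_{x\in K}\langle w,x\rangle$. For a mechanism with values in $K$, set
$$\mathrm{Error}(\mathcal A,w)=\mathbb E\langle w,\mathcal A(w)\rangle-\mathrm{opt}(w).$$
We write $\mathrm{OPT}_\rho(K,B)$ for the infimum of $\sup_{w\in\mathbb R^m}\mathrm{Error}(\mathcal A,w)$ over all mechanisms that are $\rho$-zCDP for $B$.

In a graph problem, $K$ consists of the indicator vectors of the feasible edge sets.

### 1.2 Post-processing

Call a positive definite matrix $\Sigma$ *admissible* if $v^\top\Sigma^{-1}v\le1$ for all $v\in B$. Adding noise $\mathcal N(0,\Sigma/2\rho)$ to $w$ is $\rho$-zCDP exactly when $\Sigma$ is admissible.

**Definition 1.4 (Gaussian post-processing).** $\mathrm{POST}_\rho(K,B)$ is the infimum of Definition 1.3, restricted to mechanisms that add such noise and then apply an arbitrary randomized map. We also set
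$$\Gamma(K,B)=\inf_{\Sigma\text{ admissible}}\omega(\Sigma^{1/2}K).$$

The quantity $\Gamma$ is essentially the factorization constant used for vector balancing in [DNTT18].

**Proposition 1.1.** $\mathrm{OPT}_\rho(K,B)\le\mathrm{POST}_\rho(K,B)\le\Gamma(K,B)/\sqrt{2\rho}$.

*Proof.* Let $Z$ be the noise. Let $X$ minimize $\langle w+Z,\cdot\rangle$ and let $x^*$ minimize $\langle w,\cdot\rangle$. Then $\langle w,X-x^*\rangle\le\langle Z,x^*\rangle+h_K(-Z)$. Take expectations. ∎

**Remark 1.1 (Change of variables).** Replacing $(K,B)$ by $(\Sigma^{1/2}K,\Sigma^{-1/2}B)$ preserves $\mathrm{OPT}$, $\mathrm{POST}$ and $\Gamma$. If $\Sigma$ is admissible, the new body $B$ lies in $B_2$.

### 1.3 Classical results

A centered random vector $M$ is *$b$-subgaussian* if $\mathbb P[|\langle v,M\rangle|>u]\le2e^{-u^2/b^2}$ for all unit vectors $v$ and all $u>0$. A concatenation of independent $b$-subgaussian vectors is $Cb$-subgaussian [Ver18, Section 2.6].

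**Theorem 1.1 (Talagrand's comparison [Tal87], see [Ver18, Section 8.6]).** If $M$ is $b$-subgaussian, then $\mathbb E\,h_T(M)\le Cb\,\omega(T)$ for every compact set $T$.

**Theorem 1.2 (Pisier's inequality [Pis89, Chapter 2]).** Let $\|\cdot\|$ be a norm on $\mathbb R^m$, let $F:\mathbb R^m\to\mathbb R^m$ be bounded and measurable, and let $A=\mathbb E[F(g)g^\top]$. Then
$$\mathbb E\|Ag\|^2\le L_m^2\,\mathbb E\|F(g)\|^2,\qquad L_m=C\log(m+1).$$

We also need Theorem 1.1 around an arbitrary center. This strengthening is due to van Handel [vH25], using a tensorization idea of J. Liu. We include a proof.

**Lemma 1.1.** There is a universal $C_0\ge1$ such that, for all $K$, $w$ and every $b$-subgaussian $M$,
$$\mathbb E\,\mathrm{opt}(w+M)\ge\mathbb E\,\mathrm{opt}(w+C_0bg).$$

*Proof.* Let $Y$ minimize $\langle w+M,\cdot\rangle$ on $K$, and put $\mu=\mathbb E\langle w,Y\rangle$. Take $n$ independent copies $(M_i,Y_i)$, fix $\eta>0$, and let
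$$T=\Big\{y\in K^n:\sum_i\langle w,y_i\rangle\le n(\mu+\eta)\Big\}.$$
Theorem 1.1, applied to $-(M_1,\dots,M_n)$, gives
$$\mathbb E\min_{y\in T}\sum_i\langle M_i,y_i\rangle\ge\mathbb E\min_{y\in T}\sum_i\langle C_0bg_i,y_i\rangle\ge n\,\mathbb E\,\mathrm{opt}(w+C_0bg)-n(\mu+\eta).$$
By the law of large numbers, $(Y_i)\in T$ with probability $1-o(1)$. The complementary event contributes $o(n)$ by Cauchy–Schwarz, so the left side is at most $n\mathbb E\langle M,Y\rangle+o(n)$. Divide by $n$, then let $n\to\infty$ and $\eta\to0$. Since $\mu+\mathbb E\langle M,Y\rangle=\mathbb E\,\mathrm{opt}(w+M)$, the lemma follows. ∎

## Chapter 2. Euclidean neighboring

We first bound what a private output reveals about Gaussian weights, and then deduce the main theorem.

### 2.1 The posterior mean of the weights

**Lemma 2.1.** Suppose $B\subset B_2$. Fix $w\in\mathbb R^m$ and $0<\theta\le1$. For a mechanism $\mathcal A$ and $\sigma>0$, let
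$$Y=\mathcal A(w+\sigma g),\qquad M=\mathbb E[\sigma g\mid Y].$$

(a) If $\mathcal A$ is $\rho$-zCDP for $B$, $\rho\le\theta^4$ and $\sigma=\theta/\sqrt\rho$, then for all $v\in B$ and $u>0$,
$$\mathbb P[|\langle v,M\rangle|>u]\le2e^{-u^2/(4\theta\sigma)^2},\tag{1}$$
$$\mathbb E\langle v,M\rangle^2\le(6\theta\sigma)^2.\tag{2}$$

(b) Inequality (2) also holds if $\mathcal A$ is $(\epsilon,\delta)$-differentially private for $B$, with $\epsilon\le\theta^2$, $\delta\le\theta^4\epsilon$ and $\sigma=\theta/\epsilon$.

*Proof.* Write $\xi=\langle v,M\rangle$ and $a=\theta\sigma$. In both cases $a\ge1$. Let $P$ be the law of $Y$, and $P_v$ the law of $\mathcal A(w+v+\sigma g)$. The formula for a shifted Gaussian density and Jensen's inequality give
$$\frac{dP_v}{dP}(Y)=\mathbb E\Big[\exp\Big(\frac{\langle v,g\rangle}{\sigma}-\frac{|v|^2}{2\sigma^2}\Big)\,\Big|\,Y\Big]\ge\exp\Big(\frac{\xi-1/2}{\sigma^2}\Big).\tag{3}$$

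(a) For each value of $g$ the two inputs are neighbors. For $\lambda>1$ the map $(Q,P)\mapsto\int(dQ/dP)^\lambda dP$ is jointly convex, so
$$\int(dP_v/dP)^\lambda\,dP\le e^{\lambda^2\rho}.$$
For $0\le\lambda\le1$ the same bound follows from Jensen's inequality. Take $\lambda=t\sigma^2$ and note that $\sigma^4\rho=a^2$. Then (3) gives $\mathbb Ee^{t(\xi-1/2)}\le e^{t^2a^2}$ for all $t\ge0$. Hence, for $u\ge1$,
$$\mathbb P[\xi>u]\le e^{-(u-1/2)^2/4a^2}\le e^{-u^2/16a^2}.$$
Applying this to $-v$ as well proves (1) for $u\ge1$. For $u<1$ the right side of (1) exceeds $1$. Integrating the tail gives $\mathbb E\xi^2\le32a^2$, which proves (2).

(b) Now $a=\epsilon\sigma^2$. For the event $S=\{\xi>1/2+2a\}$, inequality (3) and privacy give
$$e^{2\epsilon}P(S)\le P_v(S)\le e^\epsilon P(S)+\delta.$$
Thus $P(S)\le\delta/\epsilon$, and $|\xi|\le5a/2$ except with probability $2\delta/\epsilon$. Jensen's inequality gives $\mathbb E\xi^4\le3\sigma^4$. By Cauchy–Schwarz,
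$$\mathbb E\xi^2\le25a^2/4+\sigma^2\sqrt{6\delta/\epsilon}\le36a^2.\qquad∎$$

### 2.2 Optimality of the Gaussian mechanism

Let $\mathcal G_s(w)$ be a minimizer of $\langle w+sg,\cdot\rangle$ on $K$. This mechanism is $1/(2s^2)$-zCDP for $B_2$.

**Theorem 2.1 (Main theorem).** For every $m$, every nonempty compact $K\subset\mathbb R^m$ and every $0<\rho\le\rho_0$,
$$c\,\frac{\omega(K)}{\sqrt\rho}\le\mathrm{OPT}_\rho(K,B_2)\le\frac{\omega(K)}{\sqrt{2\rho}}.\tag{4}$$
Moreover, let $s=c/\sqrt\rho$. For every mechanism $\mathcal A$ with values in $K$ that is $\rho$-zCDP for $B_2$, and for **every** $w$,
$$\mathrm{Error}(\mathcal G_s,w)\le\mathbb E_g\,\mathrm{Error}(\mathcal A,w+2sg).\tag{5}$$

*Proof.* Take $\theta=1/(8C_0)$, $\rho\le\theta^4$, $\sigma=\theta/\sqrt\rho$ and $s=\sigma/2$. Define
$$\Delta(w)=\mathbb E\,\mathrm{opt}(w+sg)-\mathbb E\,\mathrm{opt}(w+2sg).$$
We show that $\Delta(w)$ lies between the two sides of (5).

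Let $Y$ and $M$ be as in Lemma 2.1. By (1), $M$ is $4\theta\sigma$-subgaussian, and $4C_0\theta\sigma=s$. Conditioning on $Y$ and applying Lemma 1.1 gives
$$\mathbb E\langle w+\sigma g,Y\rangle=\mathbb E\langle w+M,Y\rangle\ge\mathbb E\,\mathrm{opt}(w+M)\ge\mathbb E\,\mathrm{opt}(w+sg).$$
Subtracting $\mathbb E\,\mathrm{opt}(w+\sigma g)$, we get
$$\mathbb E_g\,\mathrm{Error}(\mathcal A,w+2sg)\ge\Delta(w).\tag{6}$$

Next let $X$ minimize $\langle w+sg,\cdot\rangle$. Then
$$\mathrm{opt}(w+2sg)\le\langle w+2sg,X\rangle=2\,\mathrm{opt}(w+sg)-\langle w,X\rangle.$$
Therefore
$$\mathrm{Error}(\mathcal G_s,w)\le\Delta(w)+\mathbb E\,\mathrm{opt}(w+sg)-\mathrm{opt}(w)\le\Delta(w),$$
because $\mathrm{opt}$ is concave. This proves (5).

Finally, $\Delta(0)=s\,\omega(K)$, so (6) gives the lower bound in (4). The upper bound is Proposition 1.1. ∎

### 2.3 Discussion

Inequality (4) determines the optimal error for spanning trees, perfect matchings, tours and cuts on each individual topology. The optimal mechanism is the same in all cases and calls a non-private solver once.

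Inequality (5) also rules out mechanisms tuned to a favorable region of weights, such as well separated clusters. Compare any mechanism with the Gaussian mechanism run at a constant multiple of its budget. At each $w$, the Gaussian mechanism does at least as well as the competitor does on average over a perturbation of $w$ of size $O(1/\sqrt\rho)$ per edge.

## Chapter 3. Arbitrary neighboring

In this chapter $B$ is any symmetric convex body, and $0<\rho\le\rho_0$.

### 3.1 The largest advantage of in-processing

**Corollary 3.1.** For every $K$, one has $c\,\Gamma(K,B)/\sqrt\rho\le\mathrm{POST}_\rho(K,B)\le\Gamma(K,B)/\sqrt{2\rho}$.

*Proof.* Any post-processing of $w+\mathcal N(0,\Sigma/2\rho)$ is $\rho$-zCDP for the ellipsoid $\Sigma^{1/2}B_2$. Apply Remark 1.1 and Theorem 2.1. ∎

**Definition 3.1 (Banach–Mazur distance).** $d(B)$ is the least $d$ such that $B\subset\mathcal E\subset dB$ for some centered ellipsoid $\mathcal E$.

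**Theorem 3.1.** With the supremum taken over compact sets having at least two points,
$$\frac{c\,d(B)}{\log(m+1)}\le\sup_K\frac{\mathrm{POST}_\rho(K,B)}{\mathrm{OPT}_\rho(K,B)}\le C\,d(B).$$

*Proof.* Write $d=d(B)$. Change variables so that $B_2/d\subset B\subset B_2$. Then $\mathrm{POST}_\rho(K,B)\le\omega(K)/\sqrt{2\rho}$. Theorem 2.1, after rescaling, gives
$$\mathrm{OPT}_\rho(K,B)\ge\mathrm{OPT}_\rho(K,B_2/d)\ge c\,\omega(K)/(d\sqrt\rho).$$
This proves the upper bound.

For the lower bound, note that $\Sigma$ is admissible exactly when $y^\top\Sigma y\ge h_B(y)^2$ for all $y$. For each $x$ with $h_B(x)\le1$, the set
$$H_x=\{\Sigma\text{ admissible}:x^\top\Sigma x\le d^2/4\}$$
is therefore closed and convex. A matrix in every $H_x$ would give $B\subset\Sigma^{1/2}B_2\subset(d/2)B$, which is impossible.

The intersection of the $H_x$ over a basis is compact, so finitely many $H_x$ already have empty intersection. By Helly's theorem, $r\le m(m+1)/2+1$ of them suffice, say $H_{x_1},\dots,H_{x_r}$.

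Let $K=\{\pm x_1,\dots,\pm x_r\}$. Every admissible $\Sigma$ has $x_i^\top\Sigma x_i>d^2/4$ for some $i$, so $\Gamma(K,B)\ge d/\sqrt{2\pi}$. On the other hand, each score $\langle w,\pm x_i\rangle$ has sensitivity at most $1$. The exponential mechanism [MT07] with $\epsilon=\sqrt{2\rho}$ thus has expected error at most $2\ln(2r)/\sqrt{2\rho}$. Corollary 3.1 concludes. ∎

### 3.2 Side constraints and independent decisions

The advantage in Theorem 3.1 comes from selecting among a few points. It disappears when the solution consists of independent decisions. It nearly disappears when the feasible set may be restricted by a convex constraint.

**Theorem 3.2.** Let $K$ be a symmetric convex body and let $\Gamma=\Gamma(K,B)$.

(a) If $K$ is a zonotope, that is, a sum of segments, then $\mathrm{OPT}_\rho(K,B)\ge c\,\Gamma/\sqrt\rho$.

(b) In general, there is a compact convex set $K'\subset K$ with
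$$\mathrm{OPT}_\rho(K',B)\ge\frac{c\,\Gamma}{\sqrt\rho\,\log(m+1)}.$$

By Proposition 1.1, post-processing has error at most $\Gamma/\sqrt{2\rho}$ on every compact subset of $K$. The use of an extremal position together with Pisier's inequality follows the classical $\ell$-position argument [Pis89, DNTT18].

*Proof.* **Step 1: the optimal covariance.** The admissible matrices form a closed set, and $\omega(\Sigma^{1/2}K)\to\infty$ as $\|\Sigma\|\to\infty$. So the infimum defining $\Gamma$ is attained. By Remark 1.1 we may assume that it is attained at the identity. Then $B\subset B_2$ and $\Gamma=\omega(K)$.

Let $x(g)=\nabla h_K(g)\in K$, which is defined almost everywhere, and put $A=\mathbb E[x(g)g^\top]$. This matrix is the Hessian at $0$ of the convex function $u\mapsto\mathbb E\,h_K(u+g)$. Hence it is symmetric and positive semidefinite. Also $\operatorname{tr}A=\Gamma$.

Suppose $J\succeq0$ and $v^\top Jv\le1$ on $B$. Then $\Sigma_t=((1-t)I+tJ)^{-1}$ is admissible for $0\le t<1$, and $\Sigma_t^{1/2}=I+\frac t2(I-J)+O(t^2)$. Optimality and dominated convergence give
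$$0\le\frac d{dt}\Big|_{t=0^+}\mathbb E\,h_K(\Sigma_t^{1/2}g)=\tfrac12\operatorname{tr}\big(A(I-J)\big).$$
That is,
$$\operatorname{tr}(AJ)\le\Gamma.\tag{7}$$

**Step 2: a criterion.** Suppose that a compact set $K'$ and a number $\beta>0$ satisfy
$$h_{K'}(y)\le\beta\sqrt{\Gamma\,y^\top Ay}\ \text{ for all }y,\qquad\omega(K')\ge\beta\Gamma/10.\tag{8}$$
We claim that $\mathrm{OPT}_\rho(K',B)\ge c\beta\Gamma/\sqrt\rho$.

Apply Lemma 2.1 with $w=0$ and $\theta=1/120$ to a mechanism with values in $K'$. By (2), inequality (7) applies to $J=\mathbb E[MM^\top]/(6\theta\sigma)^2$. Hence $\mathbb E\,h_{K'}(-M)\le6\theta\sigma\beta\Gamma$. The average error on the input $\sigma g$ is
$$\sigma\omega(K')+\mathbb E\langle M,Y\rangle\ge\sigma\omega(K')-\mathbb E\,h_{K'}(-M)\ge\sigma\beta\Gamma/20.$$
This proves the claim.

**Step 3: zonotopes.** Let $K=\sum_i[-a_i,a_i]$ with $a_i\ne0$. Then $x(g)=\sum_i\operatorname{sign}\langle a_i,g\rangle\,a_i$, so
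$$A=\sqrt{2/\pi}\sum_i\frac{a_ia_i^\top}{|a_i|},\qquad\Gamma=\sqrt{2/\pi}\sum_i|a_i|.$$
By Cauchy–Schwarz, $h_K(y)^2=(\sum_i|\langle a_i,y\rangle|)^2\le\frac\pi2\Gamma\,y^\top Ay$. So (8) holds with $K'=K$ and $\beta=\sqrt{\pi/2}$.

**Step 4: general bodies.** Let $\beta=1/L_m$ and
$$K'=K\cap\beta\sqrt\Gamma\,A^{1/2}B_2.$$
The first condition in (8) is immediate.

Let $\|\cdot\|_K$ be the norm with unit ball $K$. Theorem 1.2 gives $\mathbb E\|Ag\|_K^2\le L_m^2$. By Markov's inequality, the event
$$\Omega=\{\|Ag\|_K\le5L_m,\ g^\top Ag\le25\Gamma\}$$
fails with probability at most $2/25$. On $\Omega$, the point $\beta Ag/5$ belongs to $K'$. Since $0\in K'$ and $\mathbb E(g^\top Ag)^2\le3\Gamma^2$, Cauchy–Schwarz gives
$$\omega(K')\ge\frac\beta5\,\mathbb E[g^\top Ag\,\mathbf 1_\Omega]\ge\frac{\beta\Gamma}5\Big(1-\frac{\sqrt6}5\Big)\ge\frac{\beta\Gamma}{10}.\qquad∎$$

**Remark 3.1.** This proof uses privacy only through (2). By Lemma 2.1(b), both lower bounds hold for $(\epsilon,\delta)$-differential privacy when $\epsilon\le c$ and $\delta\le c\epsilon$, with $\epsilon$ in place of $\sqrt\rho$.

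### 3.3 From weights to records and convex losses

So far the mechanism sees only the weights. We now let it see the individual records, and we allow nonlinear losses.

**Definition 3.2 (Empirical risk minimization).** A record is a convex function on $\mathbb R^m$ whose subgradients lie in $B$. Datasets are neighboring if they differ by adding or removing one record. The excess loss of a point of $K$ is the sum of the records at that point, minus the minimum of this sum on $K$.

Let $e_N$ be the infimum, over $\rho$-zCDP mechanisms, of the worst expected excess loss on datasets with at most $N$ records. Set $\mathrm{ERM}_\rho(K,B)=\sup_Ne_N=\lim_Ne_N$.

**Theorem 3.3.** For every symmetric convex body $K$,
$$\frac{c\,\Gamma(K,B)}{\sqrt\rho\,\log(m+1)}\le\mathrm{ERM}_\rho(K,B)\le\frac{\Gamma(K,B)}{\sqrt{2\rho}}.$$
For $B=B_2$ and every nonempty compact convex $K$, one has $\mathrm{ERM}_\rho(K,B_2)=\Theta(\omega(K)/\sqrt\rho)$.

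*Proof.* **Upper bound.** We run the random-playout method of online learning [RSS12] on noisy gradients. By Remark 1.1, it suffices to assume $B\subset B_2$ and to prove $e_N\le\omega(K)/\sqrt{2\rho}$.

Fix a number of rounds $T$. Let $R=\max_{x\in K}|x|$ and $s^2=T/2\rho$, and define
$$r_t^2=T+(T-t)s^2,\qquad\Phi_t(S)=\mathbb E\,h_K(S+r_tg).$$
The gradient of $\Phi_t$ lies in $K$. Its Hessian is $\mathbb E[\nabla h_K(S+r_tg)g^\top]/r_t$, which has norm at most $R/\sqrt T$.

Start from $S_0=0$. In round $t$, let $x_t=\nabla\Phi_{t-1}(S_{t-1})$. Let $G_t$ be the sum of one subgradient of each record at $x_t$. Set $S_t=S_{t-1}-G_t+sg_t$, with a fresh Gaussian vector $g_t$. Finally, output the average of the $x_t$. Each round is $\rho/T$-zCDP.

Since $r_t^2+s^2=r_{t-1}^2$, conditionally on the past we have
$$\mathbb E\,\Phi_t(S_t)=\Phi_{t-1}(S_{t-1}-G_t)\le\Phi_{t-1}(S_{t-1})-\langle G_t,x_t\rangle+\frac{N^2R}{2\sqrt T}.$$
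Also $\Phi_T(S_T)\ge\langle S_T,x^*\rangle$ for a minimizer $x^*$. Summing over $t$ and using convexity, the expected excess loss is at most
$$\frac1T\,\mathbb E\sum_t\langle G_t,x_t-x^*\rangle\le\frac{r_0}T\,\omega(K)+\frac{N^2R}{2\sqrt T}.$$
This tends to $\omega(K)/\sqrt{2\rho}$ as $T\to\infty$.

**Lower bound.** Let $K'\subset K$ be compact and convex, and let $\alpha>\mathrm{ERM}_\rho(K,B)$. We show that $\mathrm{OPT}_{4\rho}(K',B)\le2\alpha$. Theorems 3.2(b) and 2.1 then give the two claims, after decreasing $\rho_0$.

For $z\in B$, use the record
$$f_z(x)=\tfrac12\Big(\langle z,x\rangle+\min_{y\in K'}h_B(x-y)\Big).$$
Replacing $x$ by the minimizing $y\in K'$ increases no $f_z$. So for each $N$ there is a $\rho$-zCDP mechanism on multisets $D$ of at most $N$ points of $B$, with values in $K'$, whose error for the weights $\sum_{z\in D}z$ is at most $2\alpha$.

We now average over translations, in the spirit of [BDKT12]. Probability measures on $K'$ form a weakly compact convex set. The error constraints are closed and convex. So are the privacy constraints, because Rényi divergence is jointly quasi-convex and weakly lower semicontinuous [vEH14]. By Tychonoff's theorem, the mechanisms that satisfy these constraints on *all* finite multisets form a nonempty compact convex set.

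Each multiset $Z$ with sum zero acts on this set by $\mathcal M\mapsto\mathcal M(\cdot\uplus Z)$. These maps are continuous, affine and commuting. The Markov–Kakutani theorem gives a common fixed point $\mathcal M$. If $D$ and $D'$ have equal sums, then
$$\mathcal M(D)=\mathcal M(D\uplus(-D)\uplus D')=\mathcal M(D').$$
Thus $\mathcal M$ depends only on the weight vector, and it is $\rho$-zCDP for $B$.

To ensure measurability, first round the weights to a fine grid, with rounding error in $B/2$. This gives a $4\rho$-zCDP mechanism and increases the error by an arbitrarily small amount. ∎

## Chapter 4. Application to private node clustering

We return to the two tasks studied in [Pin18], still with $0<\rho\le\rho_0$. They have opposite answers.

### 4.1 Spanning trees

With zCDP composition, PAMST has error $O(n^{3/2}\log n/\sqrt\rho)$ on $n$ nodes for $B_\infty$ [Pin18, PRWZ25]. No choice of covariance or of post-processing can match it.

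**Proposition 4.1.** Let $K$ be the set of spanning trees of the complete graph on $n\ge4$ nodes. Then $\mathrm{POST}_\rho(K,B_\infty)\ge cn^2/\sqrt\rho$.

*Proof.* Let $\Sigma$ be admissible. Averaging over sign vectors gives $\operatorname{tr}\Sigma^{-1}\le1$.

Split the nodes into nearly equal parts $H$ and $S$, and fix a tree on $H$. For each $v\in S$ choose two distinct random nodes $a,a'\in H$, and put $u_v=e_{va}-e_{va'}$. The numbers $t_v=u_v^\top\Sigma^{-1}u_v$ have expected sum at most $4/|H|$. Fix a choice whose sum is at most this value.

By Cauchy–Schwarz, $u_v^\top\Sigma u_v\ge4/t_v$. Attaching each $v$ by either of its two edges always gives a spanning tree. Therefore
$$\sqrt{2\pi}\,\omega(\Sigma^{1/2}K)\ge\sum_{v\in S}\frac2{\sqrt{t_v}}\ge|S|^{3/2}|H|^{1/2}.$$
Apply Corollary 3.1. ∎

### 4.2 Clustering a co-occurrence graph

Let $G=(V,E)$ be a simple graph with at least one edge. In the graph sketching framework of [Pin18], an individual with attribute set $U\subset V$ contributes the indicator $q_U$ of the edges inside $U$. The corresponding body is
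$$B_{\mathrm{co}}=\operatorname{conv}\{\pm q_U:U\subset V\}\subset B_\infty.$$

**Definition 4.1 (Correlation clustering).** Fix $k\ge2$. For each partition of $V$ into at most $k$ clusters, take the indicator of the edges that join different clusters. Let $K_G$ be the set of these vectors.

The weights are signed. For example, they may be co-occurrence counts minus a public baseline.

**Theorem 4.1.** Let $\Lambda=\sum_{v\in V}\deg(v)^{2/3}$. For every $G$, every $k\ge2$ and every symmetric convex $B$ with $B_{\mathrm{co}}\subset B\subset B_\infty$,
$$c\,\frac{\Lambda^{3/2}}{\sqrt\rho}\le\mathrm{OPT}_\rho(K_G,B)\le\mathrm{POST}_\rho(K_G,B)\le C\,\frac{\Lambda^{3/2}}{\sqrt\rho}.$$

*Proof.* **Upper bound.** For $i\ge0$, let $n_i$ count the nodes of degree at least $2^i$. Let $E_i$ contain the edges whose smaller endpoint degree lies in $[2^i,2^{i+1})$. Then $E_i$ touches at most $n_i$ nodes, and $|E_i|\le2^{i+1}n_i$. Summing a geometric series gives
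$$Q:=\sum_in_i2^{2i/3}\le3\Lambda.$$
Take $\Sigma$ diagonal, with entry $2Q\,2^{i/3}$ on $E_i$. The reciprocals of its entries sum to at most $1$, so it is admissible.

Partitions into at most two clusters induce at most $2^{n_i}$ vectors on $E_i$. Their width is at most $\sqrt{2|E_i|n_i\ln2}\le2n_i2^{i/2}$. The vector of any partition is twice the expected cut vector obtained by coloring its clusters at random with two colors. So the projection of $K_G$ on $E_i$ has width at most $4n_i2^{i/2}$. Hence
$$\omega(\Sigma^{1/2}K_G)\le\sum_i\sqrt{2Q}\,2^{i/6}\cdot4n_i2^{i/2}=4\sqrt2\,Q^{3/2}.$$
Proposition 1.1 gives the upper bound.

**Lower bound.** Put each node in $H$ or in $S$, independently and uniformly. For $v\in S$, let $d_v$ be its number of neighbors in $H$. Since $d_v^{2/3}\ge d_v/\deg(v)^{1/3}$ for non-isolated $v$, the expectation of $\sum_{v\in S}d_v^{2/3}$ is at least $\Lambda/4$. Fix a split attaining this value, and remove from $S$ the nodes with $d_v=0$.

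For $y\in\mathbb R^S$, let $Ly$ give weight $y_v$ to every edge between $v\in S$ and $H$, and weight $0$ to all other edges. If $y$ is $+1$ on $U$ and $-1$ on $U'=S\setminus U$, then
$$Ly=q_{H\cup U}-q_U-q_{H\cup U'}+q_{U'}.$$
So $L$ maps $B_\infty/4$ into $B_{\mathrm{co}}$.

The adjoint $L^\top$ maps $K_G$ into the box $P=\prod_{v\in S}[0,d_v]$. Every vertex of $P$ is reached by separating a subset of $S$ from all the other nodes. Thus a mechanism $\mathcal A$ for $(K_G,B)$ gives a mechanism $y\mapsto L^\top\mathcal A(Ly)$ for $(P,B_\infty/4)$, with no larger worst-case error. The box is a translate of a symmetric zonotope, so Theorem 3.2(a) yields
$$\mathrm{OPT}_\rho(K_G,B)\ge c\,\Gamma(P,B_\infty/4)/\sqrt\rho.$$

If $\Sigma$ is admissible for $B_\infty/4$, then $\sum_v1/\Sigma_{vv}\le\operatorname{tr}\Sigma^{-1}\le16$. Hölder's inequality now gives
$$\sqrt{2\pi}\,\omega(\Sigma^{1/2}P)=\sum_vd_v\sqrt{\Sigma_{vv}}\ge\frac14\Big(\sum_vd_v^{2/3}\Big)^{3/2}\ge\frac{\Lambda^{3/2}}{32}.\qquad∎$$

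### 4.3 Discussion

A clustering into two parts takes fewer bits to describe than a spanning tree of the complete graph. Yet in-processing gains a polynomial factor for the tree and at most a constant factor for the clustering. The size of the output therefore does not decide whether in-processing helps.

By Remark 3.1, the clustering lower bound also holds for $(\epsilon,\delta)$-differential privacy when $\epsilon\le c$ and $\delta\le c\epsilon$, with $\epsilon$ in place of $\sqrt\rho$. Theorem 4.1 concerns the correlation clustering objective, not the validity index used in [Pin18]. Its upper bound uses an exact solver and makes no claim about running time.

## Conclusion

Under concentrated privacy with $\rho\le\rho_0$, the Gaussian width determines the optimal error of every linear optimization problem with Euclidean neighboring. For other norms, we found the largest possible advantage of in-processing up to a logarithm. We also showed that this advantage is at most a constant for correlation clustering of co-occurrence graphs.

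Three questions remain open here. Theorem 2.1 uses all Rényi orders, and we do not claim it for $(\epsilon,\delta)$-differential privacy. Theorem 3.3 gives no bound on the dataset size at which its limit is approached. Finally, we have not determined $\mathrm{OPT}_\rho(K,B_\infty)$ for an arbitrary set system $K$.

## References

- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
- [BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
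- [CWZ21] T. Cai, Y. Wang, L. Zhang. The cost of privacy. Annals of Statistics, 2021.
- [DNTT18] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS 2018.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [HT25] R. Hladík, J. Tětek. Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035.
- [IPR26] J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.
- [KN17] A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. arXiv:1612.02914.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
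- [NT24] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [Pin18] R. Pinot. Minimum spanning tree release under differential privacy constraints. arXiv:1801.06423.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.
- [PRWZ25] R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. PODS 2025.
- [RSS12] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NIPS 2012.
- [Sea16] A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.
- [Tal87] M. Talagrand. Regularity of Gaussian processes. Acta Mathematica, 1987.
- [TTZ14] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. Preprint, 2014.
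- [vEH14] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Transactions on Information Theory, 2014.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [vH25] R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
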